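# A Fourth-Root Law for the Number of Resources in Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han et al. (2023) reduce contextual bandits with knapsacks (CBwK) to online regression of a $d$-dimensional cost vector under squared $\ell_\infty$ loss. Their oracles put a factor $\sqrt d$ into the regret, and they leave its improvement open. We determine how far a better oracle can go. For generalized linear costs of dimension $m\le\sqrt T$, the minimax cumulative loss over $T$ rounds is $\tilde\Theta(m\min\{\sqrt d,m\})$. So for $d\le m^2$, the factor in their bound can be lowered to $d^{1/4}$ and no further. For classes of metric entropy $\varepsilon^{-p}$, the best factor is $d^{1/(2+p)}$. When budgets are renewed and the context distribution may change adaptively between periods, every algorithm pays the fourth root. With $K\le m$ arms, $Kd\le m^2$ and as few as $K+d$ periods, the minimax regret of linear CBwK is $\tilde\Theta((Kd)^{1/4}\sqrt{mT})$.

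## 1 INTRODUCTION

In CBwK, a learner observes a context, pulls one of $K$ arms, earns a reward and consumes $d$ resources. Play stops when a resource runs out. The number of resources can be large: an advertising platform has one budget for each advertiser.

The SquareCBwK algorithm of Han et al. (2023) handles general function classes through two online regression oracles. When the budget is proportional to $T$, its regret is
$$\tilde O\Big(\sqrt{KT\,(\mathrm{Reg}^r_{\rm sq}+\mathrm{Reg}^c_{\rm sq}+1)}\Big).\tag{1}$$
Here $\mathrm{Reg}^r_{\rm sq}$ is the cumulative squared error on rewards, and $\mathrm{Reg}^c_{\rm sq}$ is the cumulative squared $\ell_\infty$ error on cost vectors.

Han et al. build the cost oracle from $d$ scalar oracles and add up the errors. For $m$-dimensional linear costs this gives $\mathrm{Reg}^c_{\rm sq}=\tilde O(dm)$. Confidence ellipsoids give $\tilde O(m^2)$ instead. If the inputs are fixed in advance, ridge regression gives $\tilde O(m)$, with only a logarithm of $d$. In a bandit problem, however, the inputs depend on past outcomes. This leaves the following question.

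*How must the error of the cost oracle grow with the number of resources, and can that growth be forced on every bandit algorithm?*

### 1.1 Our contributions

**The optimal cost oracle:** None of the three rates above is the minimax rate. In Section 3 we prove a lower bound $\Omega(m\min\{\sqrt d,m\})$ for every link function, and we construct an oracle that attains it up to logarithms. We also settle the dimension-free and nonparametric cases, so all three instantiations of Han et al. are covered (Table 1).

**A lower bound for all algorithms:** In Section 4 we repeat the stochastic CBwK problem over several periods, with fresh budgets and the same unknown functions. Contexts are i.i.d. within each period. Every algorithm has regret $\tilde\Omega((Kd)^{1/4}\sqrt{mT})$, even when rewards are known. With two non-null arms and $d\asymp m^2$, this is $\tilde\Omega(m\sqrt T)$. Without knapsacks, two arms cost only $\tilde O(\sqrt{mT})$, even against adaptive contexts.

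**A matching algorithm:** SquareCBwK with the new oracle and a small bonus attains this rate. For a single period, it improves the generalized linear bound of Han et al. from $\sqrt{KdmT}$ to $(Kd)^{1/4}\sqrt{mT}$.

For a single period, our lower bound limits the guarantee (1). It does not say that every CBwK algorithm pays a power of $d$ there. Our upper bounds are statistical: the new oracle does not run in polynomial time in general.

### 1.2 Other related works

**Contextual bandits with knapsacks:** Agrawal and Devanur (2016) obtain $\tilde O(m\sqrt T)$ regret for linear CBwK with large budgets. Slivkins et al. (2023) give a reduction that uses one scalar oracle per resource. Later work treats small budgets (Chzhen et al., 2023; Guo and Liu, 2025), adversarial contexts with one constraint (Sarkar and Sinha, 2026), and episodes with a shared conversion model (Li and Cheung, 2025). We know of no earlier lower bound for linear CBwK that is polynomial in $d$ when budgets are proportional to time.

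**Adaptively chosen inputs:** Lattimore (2023) shows that adaptive designs make it harder to estimate a linear functional. The closest work is Jin (2026), on unconstrained linear bandits with adaptively chosen action sets. It proves a nearly tight lower bound $\Omega(K^{1/4}\sqrt{mT})$ for $2\le K\le m$. The factor $K^{1/4}$ is thus due to Jin, and we claim no priority for the single-output case. Our contribution is the dependence on $d$. It arises already in regression with full feedback, where a single output costs $\tilde O(m)$ even for adaptive inputs, and it multiplies the factor $K^{1/4}$.

**Techniques:** Indexing experts by their correction times goes back to Ben-David et al. (2009). Our experts modify the Newtonized GLMtron of Foster and Rakhlin (2020). We combine them by defensive forecasting (Vovk et al., 2005). Both lower bounds use the familiar fact that a posterior sample is exchangeable with the true parameter.

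## 2 PRELIMINARIES

**Notations.** We write $\mathbb B^m$ for the Euclidean unit ball, $\|u\|_V^2=u^\top Vu$, and $\bar m=\min\{m,\lfloor\sqrt T\rfloor\}$, where $T\ge2$. The symbol $\lesssim$ hides absolute constants. Tildes also hide powers of $\log(dKT)$ and of the link constant $\kappa$ defined below.

### 2.1 Basic setup

Contexts $x_t$ are i.i.d. Arm $a$ yields a reward in $[0,1]$ with mean $f^*(x_t,a)$ and a cost in $[0,1]^d$ with mean $g^*(x_t,a)$. Arm $K$ is a null arm with zero reward and cost. Each resource has budget $B\ge1$. Play ends at the horizon, or after the first round in which some cumulative cost exceeds $B-1$.

The benchmark $\mathrm{OPT}_{\rm DP}$ is the expected reward of the best dynamic policy that knows the instance. Let $\mathrm{OPT}$ be the best per-round reward of a static randomized policy whose mean costs are at most $B/T$. Then $\mathrm{OPT}_{\rm DP}\le T\,\mathrm{OPT}$ (Han et al., 2023, Lemma 2.1).

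In the *generalized linear* model,
$$g_j^*(x,a)=\sigma(\langle\theta_j,\phi(x,a)\rangle)\qquad(a<K).$$
The features $\phi(x,a)\in\mathbb B^m$ are known and the parameters $\theta_j\in\mathbb B^m$ are unknown. The link $\sigma:[-1,1]\to[0,1]$ satisfies $0<\kappa\le\sigma'\le1$. The reward has the same form, with its own features. The *linear* model has $\sigma(u)=(1+u)/2$.

### 2.2 Online regression oracles

In round $t$, the environment chooses an input $z_t$, the oracle predicts $\hat y_t\in[0,1]^d$, and a response $y_t\in[0,1]^d$ is revealed. The environment may use $g^*$, the past and private randomness. Let $\mathscr F_t$ contain everything determined before $y_t$. We assume $\mathbb E[y_t\mid\mathscr F_t]=\mu_t:=g^*(z_t)$. The oracle's loss is
$$\mathrm{Reg}_{\rm sq}=\sum_{t=1}^T\|\hat y_t-\mu_t\|_\infty^2 .$$
In the generalized linear model, the input is the feature vector $z_t\in\mathbb B^m$.

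Han et al. assume a bound on this loss for adversarial inputs. We work with its expectation, so our lower bounds also apply to sure and high-probability guarantees.

### 2.3 Standard tools

**(F1) Concentration.** Consider a scalar response, and put $\xi_t=y_t-\mu_t$. Let $h_t$ be bounded and $\mathscr F_t$-measurable, and let $s>0$. By Hoeffding's lemma and Markov's inequality, with probability at least $1-\delta$,
$$\sum_t h_t\xi_t\le\frac s8\sum_th_t^2+\frac1s\log\frac1\delta .$$

**(F2) Elliptical potential** (Abbasi-Yadkori et al., 2011). Let $V_t=\bar mI+\sum_{i<t}z_iz_i^\top$ and $w_t=\|z_t\|_{V_t^{-1}}$. Then
$$\sum_tw_t^2\le\min\{2m\log(1+T),\,T/\bar m\}\le4\bar m\log(1+T).$$

**(F3) Inverse gap weighting** (Foster and Rakhlin, 2020, Lemma 3, rescaled). Let $\hat a$ maximize $\hat\ell\in\mathbb R^K$. Put $p_a=1/(K+\gamma(\hat\ell_{\hat a}-\hat\ell_a))$ for $a\ne\hat a$, and give the remaining mass to $\hat a$. For every $\ell\in\mathbb R^K$,
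$$\max_a\ell_a-\sum_ap_a\ell_a\le\frac{2K}\gamma+\frac\gamma4\sum_ap_a(\hat\ell_a-\ell_a)^2 .$$

**(F4) Online mirror descent** (Shalev-Shwartz, 2012). Let $\Lambda=\{\lambda\ge0:\|\lambda\|_1\le Z\}$. For linear losses with coefficients in $[-1,1]^d$, exponentiated gradient on $\Lambda$, tuned for $H$ rounds, has regret $O(Z\sqrt{H\log(2d)})$ on every prefix.

## 3 ALGORITHM AND THEORETICAL GUARANTEES

### 3.1 The tolerant oracle

Adding the errors of the $d$ coordinates is wasteful for small errors. For any tolerance $\eta_t\ge0$,
$$\|\hat y_t-\mu_t\|_\infty^2\le8\eta_t^2+2\sum_{j=1}^d\big(|\hat y_{t,j}-\mu_{t,j}|-2\eta_t\big)_+^2.\tag{2}$$
The tolerance is paid once, and only the excess is paid $d$ times. We therefore build a scalar oracle whose total excess shrinks as the tolerance grows. It has two modules.

**Aggregation with a tolerance.** Let $\mathcal A$ be a finite set of experts with predictions $\nu_t^\alpha\in[0,1]$ and initial weights $Q_1(\alpha)=1$. Put $\psi_t(u)=\operatorname{sign}(u)(|u|-\eta_t)_+$. Predict the smallest root $\hat y_t\in[0,1]$ of
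$$\sum_\alpha Q_t(\alpha)\,\psi_t(\nu_t^\alpha-\hat y_t)=0.\tag{3}$$
A root exists by the intermediate value theorem. Then update
$$Q_{t+1}(\alpha)=Q_t(\alpha)\big(1+\tfrac12\psi_t(\nu^\alpha_t-\hat y_t)(y_t-\hat y_t)\big).$$

**Experts with occasional corrections.** Fix $k>0$ and $\delta\in(0,1)$, and set
$$L=\log(3T/\delta),\qquad D=6\bar mL/\kappa^2,\qquad\eta_t=\sqrt k\,w_t .$$
There is one expert for each $\alpha\in\mathbb Z^T$ with $\|\alpha\|_1\le\lfloor D/k\rfloor$. It starts at $u_1=0$ and does the following in round $t$.

1. Set $u_t'=u_t+\alpha_t\sqrt k\,V_t^{-1}z_t/w_t$. If $z_t=0$, set $u_t'=u_t$.
2. Predict $\nu_t^\alpha=\sigma(\langle u_t',z_t\rangle)$, with the argument clipped to $[-1,1]$.
3. Let $u_{t+1}$ be the $\|\cdot\|_{V_{t+1}}$-projection onto $\mathbb B^m$ of $u_t'+\kappa^{-1}(y_t-\nu_t^\alpha)V_{t+1}^{-1}z_t$.

Each expert learns from the noisy responses, and $\alpha$ guesses when it needs a correction. Noise adds at most $D$ to a potential, while each correct guess removes at least $k$. So $D/k$ guesses suffice.

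**Lemma 3.1.** *For a scalar generalized linear response, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\big(|\hat y_t-\mu_t|-2\sqrt k\,w_t\big)_+^2\le10L\lfloor D/k\rfloor .$$

With one copy per resource, (2) sums to $\tilde O(k\bar m+d\bar m/k)$. Balancing the two terms gives the upper bound.

**Theorem 3.1.** *For the generalized linear model with $d$ outputs, there is an oracle such that, against every environment,*
$$\mathbb E\,\mathrm{Reg}_{\rm sq}\lesssim\kappa^{-4}\log^3(dT)\;\bar m\min\{\sqrt d,\bar m\}.$$

### 3.2 Lower bound results

**Theorem 3.2.** *For all $m,d,T$, every link and every oracle, there are parameters in $\mathbb B^m$ and an environment with Bernoulli responses such that*
$$\mathbb E\,\mathrm{Reg}_{\rm sq}\ge2^{-11}\kappa^3\;\bar m\min\{\sqrt d,\bar m\}.$$

The environment splits the coordinates into blocks of size $k$ and attacks one resource at a time. It draws a rival parameter from the posterior and queries the direction that separates the rival from the truth. The oracle pays a constant to learn which of the two is real.

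These queries also teach the oracle about every other resource, but only $O(1/k)$ nats each. A block therefore survives $k^2$ attacks. With $k\approx\sqrt d$, the $m/k$ blocks yield a loss of order $m\sqrt d$.

### 3.3 Applications

Call a scalar class $\tilde{\mathcal G}$ *$p$-nonparametric* if its sup-norm metric entropy on the input space is at most $2\varepsilon^{-p}$ for all $\varepsilon>0$. Another constant in place of $2$ changes only constant factors.

**Theorem 3.3.** *Suppose $(T/d)^{p/(2+p)}\ge\log(2dT)$. For every $p$-nonparametric class $\tilde{\mathcal G}$, some oracle for $\tilde{\mathcal G}^d$ has*
$$\mathbb E\,\mathrm{Reg}_{\rm sq}\lesssim d^{\frac2{2+p}}T^{\frac p{2+p}}.$$
*For some such class, depending on $d$ and $T$, every oracle has worst-case expected loss of at least this order.*

The guarantee (1) remains valid for expected oracle losses (Lemma B.1). These theorems therefore identify the best bound that it can give.

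**Table 1.** Dependence on $d$ for fixed $K$, up to logarithms. In every row, the regret bound of Han et al. has the factor $\sqrt d$.

| Cost class | $\mathrm{Reg}^c_{\rm sq}$ in Han et al. | Optimal $\mathrm{Reg}^c_{\rm sq}$ | Best factor in (1) |
|---|---|---|---|
| Generalized linear, $m\le\sqrt T$ | $dm$ | $m\min\{\sqrt d,m\}$ | $\min\{d^{1/4},\sqrt m\}$ |
| Generalized linear, $m\ge\sqrt T$, $d\le T$ | $d\sqrt T$ | $\sqrt{dT}$ | $d^{1/4}$ |
| $p$-nonparametric | $d\,T^{\frac p{2+p}}$ | $d^{\frac2{2+p}}T^{\frac p{2+p}}$ | $d^{\frac1{2+p}}$ |

## 4 OPTIMAL REGRET WITH RENEWED BUDGETS

An online oracle keeps its guarantee when the input distribution changes. The reduction therefore extends to the following problem, in which the fourth root turns out to be unavoidable.

There are $N$ periods of $H$ rounds each, so $T=NH$. The reward and cost distributions of each context–arm pair are fixed throughout. Before period $n$, the environment chooses a context distribution $P_n$, using the true functions, the past and private randomness. The period is then an instance of Section 2.1 with horizon $H$ and budget $B=bH$, where $b\in(0,1]$. A stop lasts until the period ends. The regret is
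$$\mathrm{Reg}(T)=\mathbb E\sum_{n=1}^N\big(\mathrm{OPT}_{\rm DP}(P_n)-\text{reward in period }n\big).$$
The model of Han et al. is the case $N=1$.

**Algorithm 1 (SquareCBwK with tolerances).** Let $Z=1/b$. Keep $d+1$ tolerant oracles running across all periods, and restart the dual learner of (F4) in each period. In each round before the stop, do the following.

1. For each arm, query the predictions $\hat r_{t,a},\hat c_{t,a}$ and the tolerances $\eta^r_{t,a},\eta^c_{t,a}$. For the null arm, set all of them to zero.
2. Form the bonus $\beta_{t,a}=2\eta^r_{t,a}+2Z\eta^c_{t,a}$ and the score
$$\hat\ell_{t,a}=\hat r_{t,a}+\langle\lambda_t,b\mathbf 1-\hat c_{t,a}\rangle+\beta_{t,a}.$$
3. Draw $a_t$ by (F3), observe $(r_t,c_t)$, and update the oracles if $a_t\ne K$.
4. Give the dual learner the loss $\lambda\mapsto\langle\lambda,b\mathbf 1-c_t\rangle$.

With zero tolerances and $N=1$, this is SquareCBwK.

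**Theorem 4.1.** *In the generalized linear model, Algorithm 1 with the parameters of Appendix B.1 satisfies*
$$\mathrm{Reg}(T)=\tilde O\Big(b^{-1}\big(\min\{Kd,\bar m^2\}^{1/4}\sqrt{\bar mT}+\sqrt{NT}\big)\Big).$$

**Theorem 4.2.** *There are absolute constants $C,c>0$ with the following property. Consider the linear model with $b=2/3$, where a context is a list of feature vectors. Suppose that $m\ge C$ and*
$$3\le K\le m,\qquad Kd\le m^2,\qquad K+d\le N\le m\sqrt{Kd},\qquad T\ge Cm^2\log T.$$
*For every algorithm there is an instance, in which every non-null arm pays the known reward $1$, such that*
$$\mathrm{Reg}(T)\ge c\,(Kd)^{1/4}\sqrt{mT/\log T}.$$

In this range $\sqrt{NT}\le(Kd)^{1/4}\sqrt{mT}$. Hence the minimax regret is $\tilde\Theta((Kd)^{1/4}\sqrt{mT})$, jointly in $K$, $d$, $m$ and $T$.

## 5 CONCLUSION

For generalized linear costs, the best cost oracle turns the factor $\sqrt d$ of SquareCBwK into $\min\{d^{1/4},\sqrt m\}$. With renewed budgets, no algorithm of any kind improves on the exponent $1/4$.

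Two questions remain. The first is whether a polynomial-time oracle attains Theorem 3.1. The second is how the minimax regret behaves when there are fewer than $K+d$ periods.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Agrawal, S. and Devanur, N. (2016). Linear contextual bandits with knapsacks. *NeurIPS*.
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.
- Chzhen, E., Giraud, C., Li, Z., and Stoltz, G. (2023). Small total-cost constraints in contextual bandits with knapsacks, with application to fairness. *NeurIPS*.
- Foster, D. and Rakhlin, A. (2020). Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Guo, H. and Liu, X. (2025). On stochastic contextual bandits with knapsacks in small budget regime. *ICLR*.
- Han, Y., Zeng, J., Wang, Y., Xiang, Y., and Zhang, J. (2023). Optimal contextual bandits with knapsacks under realizability via regression oracles. *AISTATS*. arXiv:2210.11834.
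- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Li, Z. and Cheung, W. C. (2025). Episodic contextual bandits with knapsacks under conversion models. Preprint.
- Sarkar, D. and Sinha, A. (2026). A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019.
- Shalev-Shwartz, S. (2012). Online learning and online convex optimization. *Foundations and Trends in Machine Learning*.
- Slivkins, A., Sankararaman, K. A., and Foster, D. (2023). Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. *COLT*.
- Vovk, V., Takemura, A., and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

## A PROOF OF RESULTS IN SECTION 3

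### A.1 Aggregation

**Lemma A.1.** *Let $\nu_t^*\in[0,1]$ and $\eta_t$ be $\mathscr F_t$-measurable, with $|\nu_t^*-\mu_t|\le\eta_t$. With probability at least $1-\delta$, the following holds. If some expert predicts $\nu_t^*$ in every round, then*
$$\sum_t(|\hat y_t-\mu_t|-2\eta_t)_+^2\le8\log|\mathcal A|+2\log(1/\delta).$$
*If that expert is the only one, the left side is zero.*

*Proof.* Put $h_t=\psi_t(\nu^*_t-\hat y_t)$. Since $|\nu_t^*-\mu_t|\le\eta_t$,
$$h_t(\mu_t-\hat y_t)\ge h_t^2,\qquad(|\hat y_t-\mu_t|-2\eta_t)_+\le|h_t|.$$
The weights are positive, and by (3) their sum is always $|\mathcal A|$. Apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to the weight of the matching expert:
$$\log|\mathcal A|\ge\sum_t\Big(\tfrac12h_t(y_t-\hat y_t)-\tfrac14h_t^2\Big)\ge\tfrac14\sum_th_t^2+\tfrac12\sum_th_t\xi_t .$$
By (F1) for $-h_t$ with $s=2$, the right side is at least $\frac18\sum_th_t^2-\frac14\log(1/\delta)$. This proves the bound. With a single expert, (3) gives $h_t=0$. ∎

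### A.2 Proof of Lemma 3.1

Let $\theta$ be the true parameter. We define the correct guesses online. Run steps 1–3, taking $\alpha_t^*$ to be
$$\frac{\langle\theta-u_t,z_t\rangle}{\sqrt k\,w_t}$$
rounded toward zero, and $\alpha_t^*=0$ if $z_t=0$. The resulting prediction $\nu_t^*$ is $\mathscr F_t$-measurable.

Step 1 moves $\langle u_t,z_t\rangle$ by $\alpha_t^*\sqrt kw_t$ toward $\langle\theta,z_t\rangle$, without overshooting. So no clipping occurs. The residual $e_t=\langle\theta-u_t',z_t\rangle$ satisfies $|e_t|\le\eta_t$, and hence $|\nu^*_t-\mu_t|\le\eta_t$.

Let $\Phi_t=\|\theta-u_t\|_{V_t}^2$. By the rounding rule,
$$\|\theta-u_t'\|_{V_t}^2=\Phi_t-2k\alpha_t^*\frac{\langle\theta-u_t,z_t\rangle}{\sqrt k\,w_t}+k(\alpha_t^*)^2\le\Phi_t-k(\alpha^*_t)^2 .$$
The inequality is trivial when $z_t=0$. The projection in step 3 does not increase the distance to $\theta$, and $(\mu_t-\nu_t^*)e_t\ge\kappa e_t^2$. Therefore
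$$\begin{aligned}\Phi_{t+1}&\le\|\theta-u_t'\|_{V_t}^2+e_t^2-\tfrac2\kappa(y_t-\nu_t^*)e_t+\kappa^{-2}w_t^2\\&\le\Phi_t-k(\alpha_t^*)^2-e_t^2-\tfrac2\kappa e_t\xi_t+\kappa^{-2}w_t^2 .\end{aligned}$$

Apply (F1) to $-e_t$ with $s=4\kappa$. With probability at least $1-\delta/2$,
$$-\frac2\kappa\sum_te_t\xi_t\le\sum_te_t^2+\frac L{2\kappa^2}.$$
Summing over $t$, and using $\Phi_1\le\bar m$ and (F2), we get
$$k\|\alpha^*\|_1\le k\sum_t(\alpha_t^*)^2\le\bar m+\kappa^{-2}(4\bar mL+L/2)\le D .$$

On this event $\alpha^*$ indexes an expert. There are at most $(2T+1)^M$ experts, where $M=\lfloor D/k\rfloor$. Lemma A.1 at level $\delta/2$ gives the bound $8ML+2L\le10ML$ if $M\ge1$, and zero if $M=0$. ∎

### A.3 Proof of Theorem 3.1

Take $\delta=1/(dT)$ and $k=\min\{\sqrt d,2D\}$. Then $d\lfloor D/k\rfloor\le Dk$, because the left side vanishes when $k=2D$. By (2), (F2) and Lemma 3.1, with probability at least $1-1/T$,
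$$\mathrm{Reg}_{\rm sq}\le32k\bar mL+20LDk\lesssim LDk .$$
The failure event adds at most $1$ to the expectation. Substituting $D$ and $k$ gives the claim. ∎

### A.4 Proof of Theorem 3.2

We use Le Cam's two-point bound. Suppose two equally likely hypotheses have means that differ by $\Delta$, and observation laws at KL divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Every predictor then has expected squared error at least $\Delta^2/8$.

For $|u|,|v|\le1/2$ we have $\sigma(v)\in[\kappa/2,1-\kappa/2]$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}\big(\mathrm{Ber}(\sigma(u))\,\|\,\mathrm{Ber}(\sigma(v))\big)\le4(u-v)^2/\kappa.\tag{4}$$

**Step 1: Construction.** Put
$$k=\min\{\lfloor\sqrt d\rfloor,\bar m\},\quad J=\lfloor\bar m/k\rfloor,\quad n=\lfloor T/(Jk^2)\rfloor,\quad\varepsilon^2=\frac\kappa{64nk}.$$
Since $J^2k^2\le T$, we have $n\ge J\ge1$. Take $J$ disjoint blocks of $k$ coordinates. For $j\le k^2$, give $\theta_j$ independent uniform entries $\pm\varepsilon$ on these blocks. All other entries and parameters are zero. Then $\|\theta_j\|^2\le Jk\varepsilon^2\le1/64$. Given the parameters and the input, the responses are independent Bernoulli variables.

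The blocks are processed in turn. Each block has $k^2$ episodes of $n$ rounds, and episode $j$ repeats one input $z^{(j)}$ supported on the block.

To define $z^{(j)}$, let $\vartheta$ be the restriction of $\theta_j$ to the block. Let $Y$ consist of the block's earlier inputs and the responses of resource $j$ to them. Draw $\vartheta'$ from the law of $\vartheta$ given $Y$, conditionally independently of $\vartheta$. Let $(\vartheta^+,\vartheta^-)$ be these two vectors in uniformly random order, and set
$$z^{(j)}=\frac{\vartheta^+-\vartheta^-}{\|\vartheta^+-\vartheta^-\|},$$
or zero if they coincide.

**Step 2: Independence.** Generate the process from independent seeds, one for each pair of a block and a resource. A seed contains the restricted parameter, the uniform variables that produce that resource's responses during the block, and the randomness for resampling and ordering.

By induction, $z^{(1)},\dots,z^{(j-1)}$ depend only on the seeds of resources $1,\dots,j-1$ in this block. Fix an episode $j$. Condition on all seeds except its own, and on the oracle's randomness. The earlier inputs are now fixed, and $\vartheta$ is still uniform.

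**Step 3: The two candidates are far apart.** The record $Y$ contains at most $k^2n$ responses, which are independent given $\vartheta$. Compare each of them with $\mathrm{Ber}(\sigma(0))$. By (4) and $\mathbb E\langle\vartheta,z\rangle^2\le\varepsilon^2$,
$$I(\vartheta;Y)\le k^2n\cdot4\varepsilon^2/\kappa=k/16 .$$
Let $b_l=\mathbb E[\vartheta_l/\varepsilon\mid Y]$. Pinsker's inequality and the independence of the coordinates give
$$\sum_l\mathbb Eb_l^2\le2\sum_lI(\vartheta_l;Y)\le2I(\vartheta;Y)\le k/8.$$
Hence
$$\mathbb E\|\vartheta-\vartheta'\|^2=2\varepsilon^2\Big(k-\sum_l\mathbb Eb_l^2\Big)\ge k\varepsilon^2 .$$

**Step 4: The oracle cannot tell them apart.** Condition also on $(Y,\vartheta^+,\vartheta^-)$. By exchangeability, $\vartheta$ is equally likely to be $\vartheta^+$ or $\vartheta^-$. Until the episode ends, the only observations that remain random are the responses of resource $j$ in this episode.

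By (4), the KL divergence between their two possible laws is at most $n\cdot16k\varepsilon^2/\kappa=1/4$. The two means differ by at least $\kappa\|\vartheta^+-\vartheta^-\|$. By Le Cam's bound and Step 3, the episode has expected loss at least
$$n\kappa^2k\varepsilon^2/8=\kappa^3/512 .$$

There are $Jk^2\ge\frac14\bar m\min\{\sqrt d,\bar m\}$ episodes. This proves the bound on average over the parameters, and therefore for some fixed choice of them. ∎

### A.5 Proof of Theorem 3.3

Let $\varepsilon=(d/T)^{1/(2+p)}\le1$.

**Upper bound.** For each resource, use an $\varepsilon$-cover as the expert set, with $\eta_t=\varepsilon$ and $\delta=1/(dT)$. By (2) and Lemma A.1, the expected loss is
$$O\big(T\varepsilon^2+d\varepsilon^{-p}+d\log(dT)\big)=O(T\varepsilon^2).$$

**Lower bound.** Let $M=\lfloor\varepsilon^{-p}\rfloor$, and take the input space $[d]\times[M]$. The class consists of the constant $1/2$ and the functions
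$$g_{j,v}(j',i)=\tfrac12+\tfrac\varepsilon8\,v_i\,\mathbf 1\{j'=j\},\qquad j\in[d],\ v\in\{\pm1\}^M .$$
Its entropy is zero at scales of at least $\varepsilon/8$. At smaller scales it is at most $M+\log(2d)\le2\varepsilon^{-p}$. So the class is $p$-nonparametric.

Give resource $j$ the function $g_{j,v^j}$, with independent uniform signs and independent Bernoulli responses. Present each input $\lfloor\varepsilon^{-2}\rfloor$ times. This takes between $T/4$ and $T$ rounds. The sign $v_i^j$ affects only the responses of resource $j$ at input $(j,i)$, and their two laws have KL divergence at most $4/15$. By Le Cam's bound, each of these rounds has expected loss at least $\varepsilon^2/128$. ∎

## B PROOF OF RESULTS IN SECTION 4

### B.1 Proof of Theorem 4.1

Define the excess error of arm $a$ by
$$\rho_{t,a}=\big(|\hat r_{t,a}-f^*(x_t,a)|-2\eta^r_{t,a}\big)_++Z\big(\|\hat c_{t,a}-g^*(x_t,a)\|_\infty-2\eta^c_{t,a}\big)_+ .$$
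The next lemma follows the primal–dual argument of Han et al., with tolerances added.

**Lemma B.1.** *For any oracles and tolerances, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le\frac{2KT}\gamma+\mathbb E\sum_t\Big(\frac\gamma4\rho_{t,a_t}^2+2\beta_{t,a_t}\Big)+O\big(Z\sqrt{NT\log(2d)}\big),$$
*where the sum is over the rounds played.*

Zero tolerances and $N=1$ give (1), after optimizing $\gamma$.

*Proof.* Let $\ell_{t,a}=f^*(x_t,a)+\langle\lambda_t,b\mathbf 1-g^*(x_t,a)\rangle$. Let $\tilde\ell_{t,a}$ be the point of $[\ell_{t,a},\ell_{t,a}+2\beta_{t,a}]$ nearest to $\hat\ell_{t,a}$. Then $|\tilde\ell_{t,a}-\hat\ell_{t,a}|\le\rho_{t,a}$. Applying (F3) to $\tilde\ell_t$ gives
$$G_t:=\max_a\ell_{t,a}-\sum_ap_{t,a}\ell_{t,a}\le\frac{2K}\gamma+\sum_ap_{t,a}\Big(\frac\gamma4\rho_{t,a}^2+2\beta_{t,a}\Big).$$

Fix a period and condition on its start. Let $\tau\le H$ be the number of rounds played, and let $\mathrm{OPT}\le1$ be the period's static value. Both $\lambda_t$ and the event $\{t\le\tau\}$ are determined before $x_t$. Comparison with feasible static policies shows that the conditional mean of $\max_a\ell_{t,a}$ is at least $\mathrm{OPT}$. Thus
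$$\mathbb E\sum_{t\le\tau}\big(r_t+\langle\lambda_t,b\mathbf 1-c_t\rangle\big)\ge\mathrm{OPT}\cdot\mathbb E\tau-\mathbb E\sum_{t\le\tau}G_t .$$

In (F4), compare with $\lambda=0$ if $\tau=H$. Otherwise compare with the vector that puts weight $Z$ on an exhausted resource. Since $Zb=1$, in both cases
$$\sum_{t\le\tau}\langle\lambda_t,b\mathbf 1-c_t\rangle\le-(H-\tau)+Z+O\big(Z\sqrt{H\log(2d)}\big).$$
So the expected reward of the period is at least
$$H\,\mathrm{OPT}-\mathbb E\sum_{t\le\tau}G_t-O\big(Z\sqrt{H\log(2d)}\big).$$
Summing over the periods proves the lemma. ∎

Now choose
$$\delta=\frac1{dKT},\qquad k=\min\{\sqrt{Kd},2D\},\qquad\gamma=\frac KZ\sqrt{\frac T{LDk}} .$$
A round without an update is equivalent to the input $0$, so Lemma 3.1 applies to each of the $d+1$ oracles. Since $Kd\lfloor D/k\rfloor\le Dk$,
$$\mathbb E\sum_t\rho_{t,a_t}^2\le2Z^2(d+1)\big(10L\lfloor D/k\rfloor+\delta T\big)\lesssim Z^2LDk/K .$$
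By (F2) and Cauchy–Schwarz, $\sum_t\beta_{t,a_t}\lesssim Z\sqrt{k\bar mLT}$. Lemma B.1 now gives
$$\mathrm{Reg}(T)\lesssim Z\sqrt{LDkT}+Z\sqrt{NT\log(2d)},$$
which is the claim. ∎

### B.2 Proof of Theorem 4.2

In each period one resource is binding, and each context hides one cheaper arm among decoys. We analyze a version with Gaussian noise first and then pass to bounded costs.

**Step 1: Parameters.** Let $C_1=2\cdot10^6$ and $c_0=10^{-6}/(240C_1^2)$. We may assume
$$\max\{K,\sqrt{Kd}\}\le m_0:=\lfloor m/(8C_1)\rfloor .$$
Otherwise, use only $K'=\min\{K,m_0\}$ arms and $\min\{d,\lfloor m_0^2/K'\rfloor\}$ resources. The other arms are duplicates, and the other resources have constant cost $1/2$ on non-null arms. This changes $Kd$ by at most a constant factor.

Put $A=K-1\ge2$ and
$$R=\lceil\sqrt{K/d}\,\rceil,\quad k=C_1\lceil\sqrt{Kd}\,\rceil,\quad q=Rk,\quad J=\lfloor m/(2q)\rfloor,$$
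$$s^2=\frac1{40000\log T},\qquad\varepsilon^2=\frac{c_0s^2m}T,\qquad\Delta=\varepsilon\sqrt k .$$
Then $K\le q\le m/2$, $J\ge m/(4q)$ and $dR\le K+d\le N$.

Group the first periods into $dR$ *stages* of $\lfloor N/(dR)\rfloor$ periods each. The stages cover at least $T/2$ rounds. Each resource is *active* in $R$ stages. The remaining periods have nonnegative expected regret, so we ignore them.

**Step 2: Construction.** Reserve $J$ blocks of $q$ coordinates. In the remaining coordinates, of which there are at least $m/2$, fix unit vectors $\omega_1,\dots,\omega_d$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability, since $d^2e^{-m/16}<1$.

Draw $\vartheta_1,\dots,\vartheta_d$ independently from $\mathcal N(0,\varepsilon^2I_{Jq})$, and set $\theta_j=(\omega_j/\sqrt2,\,-2\sqrt2\,\vartheta_j)$.

In a stage with active resource $j^*$, the context distribution is uniform on $J$ contexts, one for each block. In context $i$, arm $a\le A$ has cost feature $(\omega_{j^*},z_{i,a})/\sqrt2$, where $z_{i,a}$ is a unit vector in block $i$. Its mean costs are
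$$g_j^*=\tfrac12+\tfrac14\langle\omega_j,\omega_{j^*}\rangle-\langle\vartheta_j,z_{i,a}\rangle .$$
Its reward is $\sigma(1)=1$.

In the *Gaussian model*, each cost of a non-null arm has independent $\mathcal N(0,s^2)$ noise. The learner and the stopping rule act on the costs clipped to $[0,1]$. We draw contexts after a stop as well, and count those rounds as null pulls. We set $z_{i,K}=0$.

It remains to choose the vectors $z_{i,a}$. Let $\mathcal H$ be the history before the stage, including the unclipped costs and all earlier signals, decoys and planted indices defined below. We maintain the following invariant: given $\mathcal H$, the restrictions of the $\vartheta_j$ to the blocks are independent Gaussians.

Carry out the following independently in each block $i$. Write $\vartheta$ for the restriction of $\vartheta_{j^*}$ to the block, and $\mathcal N(\bar\vartheta,\Sigma)$ for its law given $\mathcal H$.

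1. Draw a signal $S\sim\mathcal N(\vartheta,R\varepsilon^2I)$ and a uniform *planted index* $a^\circ\in[A]$.
2. Set $v_{a^\circ}=\Sigma(\Sigma+R\varepsilon^2I)^{-1}(S-\bar\vartheta)$. Given $\mathcal H$, its law is $\mathcal N(0,\Gamma)$, where $\Gamma=\Sigma^2(\Sigma+R\varepsilon^2I)^{-1}$.
3. For $a\ne a^\circ$, draw independent decoys $v_a\sim\mathcal N(0,\Gamma)$.
4. Set $z_{i,a}=\Pi v_a/\|\Pi v_a\|$, where $\Pi$ is the orthogonal projection onto $\bar\vartheta^\perp$.

The parameters enter the likelihood of the history only through signals and costs. Each of these is a Gaussian linear observation of one block of one $\vartheta_j$. So the invariant is preserved, and
$$\Sigma^{-1}=\varepsilon^{-2}(1+r/R)\,I+s^{-2}\sum_tz_tz_t^\top.\tag{5}$$
Here $r\le R$ counts the earlier active stages of $j^*$, and the sum is over the vectors played earlier in this block.

By Gaussian conditioning,
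$$\vartheta=\bar\vartheta+v_{a^\circ}+\zeta,\qquad\zeta\sim\mathcal N(0,\Sigma-\Gamma),$$
where $a^\circ,v_1,\dots,v_A,\zeta$ are independent given $\mathcal H$.

For a round $t$ with context $i$, define the savings
$$X_t=\langle\vartheta_{j^*},z_{i,a_t}\rangle,\qquad X_t^\circ=\langle\vartheta_{j^*},z_{i,a^\circ}\rangle .$$
Let $\Psi=\sum_t(\frac89X_t^\circ-X_t)$, summed over all stages. Steps 3 and 4 bound $\mathbb E\Psi$ from below. Fix a stage and a block, and drop the index $i$.

**Step 3: The planted arm saves order $\Delta$.** By (5), $\Sigma\preceq\varepsilon^2I$. Hence $\Gamma\preceq(\varepsilon^2/R)I$ and $\operatorname{tr}\Gamma\le\Delta^2$.

The expected number of earlier visits to the block is at most $T/J\le4c_0qs^2/\varepsilon^2$. By Markov's inequality and (5), $\operatorname{tr}\Sigma^{-1}\le3q/\varepsilon^2$ with probability at least $1/2$. On that event, Jensen's inequality gives $\operatorname{tr}\Sigma^2\ge q\varepsilon^4/9$, and so
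$$\operatorname{tr}(\Pi\Gamma\Pi)\ge\frac{\operatorname{tr}\Sigma^2}{2R\varepsilon^2}-\frac{\varepsilon^2}R\ge\frac{\Delta^2}{18}-\frac{\Delta^2}k\ge\frac{\Delta^2}{20}.$$

A centered Gaussian vector $v$ has $\mathbb E\|v\|^4\le3(\mathbb E\|v\|^2)^2$. Hölder's inequality then gives $\mathbb E\|v\|\ge(\mathbb E\|v\|^2/3)^{1/2}$. With $\chi=\mathbb E[\|\Pi v_1\|\mid\mathcal H]$, we conclude that
$$\mathbb E[\langle\vartheta,z_{a^\circ}\rangle\mid\mathcal H]=\chi,\qquad\mathbb E\chi\ge\Delta/16.\tag{6}$$

**Step 4: The learner cannot find it.** Condition on $\mathcal H$ and on the sequence of block indices in the stage. Let $n$ be the number of visits to our block. At such a visit,
$$X_t=\langle z_{a_t},v_{a^\circ}\rangle+\langle z_{a_t},\zeta\rangle .$$
The vector $\zeta$ is independent of the $z_a$, and its covariance is at most $\varepsilon^2I$. So the second term has mean at most
$$\mathbb E\max_{a\le K}\langle z_a,\zeta\rangle\le\varepsilon\sqrt{2\log K}\le\Delta\sqrt{2/C_1}=10^{-3}\Delta.\tag{7}$$

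For the first term, condition further on $v_1,\dots,v_A$ and $\zeta$, on all other restrictions of the $\vartheta_j$, and on the arms in the other blocks. The index $a^\circ$ remains uniform. Let $\mathbb P_l$ be the law of the stage when $a^\circ=l$. Let $\mathbb P_0$ be its law with the same arms and $\vartheta=\bar\vartheta+\zeta$.

Let $U$ be the matrix with columns $v_1,\dots,v_A$. The chain rule gives
$$\sum_{l=1}^A\mathrm{KL}(\mathbb P_0\|\mathbb P_l)=\frac1{2s^2}\,\mathbb E_0\sum_{\text{visits }t}\|U^\top z_{a_t}\|^2\le\frac{n\|U\|_{\rm op}^2}{2s^2}.$$
By Pinsker's inequality and $\Pi z_a=z_a$, at each visit
$$\frac1A\sum_l\mathbb E_l\langle z_{a_t},v_l\rangle\le\Big\|\Pi\,\frac1A\sum_lv_l\Big\|+\frac1A\sum_l\|v_l\|\sqrt{2\,\mathrm{KL}(\mathbb P_0\|\mathbb P_l)} .$$

Now remove the further conditioning. The first term on the right has mean $\chi/\sqrt A$. A standard Gaussian $q\times A$ matrix has mean operator norm at most $\sqrt q+\sqrt A$, and the variance of that norm is at most $1$. Hence $\mathbb E\|U\|_{\rm op}^2\le5q\varepsilon^2/R=5\Delta^2$. By Cauchy–Schwarz,
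$$\mathbb E\langle z_{a_t},v_{a^\circ}\rangle\le\frac\chi{\sqrt2}+\Delta\sqrt{\frac{5n\Delta^2}{As^2}}.\tag{8}$$

The count $n$ is binomial and independent of $\mathcal H$. Its mean $\bar n$ satisfies
$$1\le\frac{kT}{dm}\le\bar n\le\frac{4kT}{dm}.$$
It follows that
$$\mathbb En^{3/2}\le(\mathbb En\,\mathbb En^2)^{1/2}\le\sqrt2\,\bar n^{3/2},\qquad\frac{\bar n\Delta^2}{As^2}\le\frac{4c_0k^2}{Ad}\le24c_0C_1^2 .$$
So the last term of (8), summed over the visits, has mean at most $10^{-3}\bar n\Delta$.

By (6)–(8), the contribution of this block and stage to $\mathbb E\Psi$ is at least
$$\bar n\Delta\Big(\frac{8/9-1/\sqrt2}{16}-\frac2{1000}\Big)\ge\frac{\bar n\Delta}{200}.$$
Summing over blocks and stages gives $\mathbb E\Psi\ge T\Delta/400$ in the Gaussian model.

**Step 5: Bounded costs.** In the *bounded model*, replace each noise variable by zero whenever its absolute value exceeds $1/50$. The noise remains centered. The environment chooses the arms by the same formulas as before. Let $\Psi'$ be the value of $\Psi$ in this model.

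Call the parameters *good* if $\|\vartheta_j\|\le1/50$ for all $j$. Good parameters define a valid instance. Indeed, $\|\theta_j\|\le1$, and a non-null pull costs between $0.71$ and $0.79$ of the active resource and between $0.21$ and $0.665$ of any other.

Run both models on the same randomness. Let $\mathcal E$ be the event that all noise variables are at most $1/50$ in absolute value, and all entries of the $\vartheta_j$ are at most $1/(50\sqrt m)$ in absolute value. On $\mathcal E$, the parameters are good and $\Psi'=\Psi$. Since $m\varepsilon^2\le s^2$ and $d,m\le T$,
$$\mathbb P(\mathcal E^c)\le4T^2e^{-1/(5000s^2)}=4T^{-6}.$$
Both $|\Psi|$ and $|\Psi'|$ are at most $2T\max_j\|\vartheta_j\|$. By Cauchy–Schwarz,
$$\mathbb E[\Psi'\mathbf 1_{\rm good}]\ge\frac{T\Delta}{400}-4T\varepsilon\sqrt{dm}\cdot2T^{-3}\ge\frac{T\Delta}{500}.$$
We can therefore fix good parameters for which $\mathbb E\Psi'\ge T\Delta/500$.

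**Step 6: From savings to regret.** Fix a period within a stage and condition on its start, including the planted indices. Let $\bar X$ be the mean of $X_t^\circ$ over the $J$ contexts. Then $|\bar X|\le1/50$.

Consider the policy that always pulls the planted arm. Each pull consumes more of the active resource than of any other, and $0.71H>B$. So this policy stops within the period, having used more than $B-1$ of the active resource. By Wald's identity and $1/(1-x)\ge1+x$,
$$\mathrm{OPT}_{\rm DP}\ge\frac{B-1}{3/4-\bar X}\ge\frac43B+\frac43\cdot\frac89H\bar X-2 .$$

The learner's reward is its number $Q$ of non-null pulls. Its consumption of the active resource is at most $B$, and has mean $\frac34\mathbb EQ-\mathbb E\sum_tX_t$. Hence
$$\mathbb EQ\le\frac43B+\frac43\,\mathbb E\sum_tX_t .$$

Subtract the two bounds, use $H\bar X=\mathbb E\sum_tX_t^\circ$, and sum over the periods:
$$\mathrm{Reg}(T)\ge\frac43\,\mathbb E\Psi'-2N\ge\frac{T\Delta}{375}-2N .$$
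In terms of the original $K$ and $d$,
$$T\Delta=s\sqrt{c_0kmT}\gtrsim(Kd)^{1/4}\sqrt{\frac{mT}{\log T}},\qquad N\le(Kd)^{1/4}m^{3/2}\le(Kd)^{1/4}\sqrt{\frac{mT}{C\log T}} .$$
Taking $C$ large enough completes the proof. ∎
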